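\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\hat{\mu}_N}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the mean-field equations]{A short proof of the mean-field equations of noisy networks of Hopfield-like neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Faugeras and Tanr\'e which describes the thermodynamic limit of a randomly connected network of Hopfield-like neurons by a stochastic equation with memory. We work on a finite time interval, with nonzero additive noise, i.i.d.\ initial conditions, a bounded continuous activity function, and a locally Lipschitz, non-exploding intrinsic dynamics. The equation follows from one covariance computation: its memory term is the best prediction of a Gaussian input from the past of the neuron. Uniqueness, with a convergent iteration, follows from the formula for the relative entropy of two Gaussian vectors. We also prove, without large deviations or time discretisation, that the empirical measure of the network converges almost surely to this limit. For this the weights $J_{ij}$ are assumed independent, with mean $J/N$, variance $\sigma^2/N$, and a uniformly bounded moment of some order $q>4$ for $\sqrt N J_{ij}$.
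\end{abstract}

\maketitle

\noindent\textit{MSC2020 AMS classification: 60K35, 60G15, 60G35, 92B20}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

This article concerns the large size limit of networks of the rate neurons introduced by Hopfield \cite{Hop}, when the synaptic weights are random. Sompolinsky, Crisanti and Sommers \cite{SCS} predicted that a typical neuron then behaves as if it were driven by a Gaussian input whose statistics are those of its own activity.

Ben Arous and Guionnet \cite{BAG,Gui} proved a statement of this kind for soft spins with centred Gaussian weights. They used large deviations, and described the limit by a non-Markovian stochastic equation. Their method was carried over to neural networks by Moynot and Samuelides \cite{MS} in discrete time, and by Cabana and Touboul \cite{CT} in continuous time. Dembo, Lubetzky and Zeitouni \cite{DLZ} showed that the limit of the spin model is unchanged for centred weights with exponential tails.

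Faugeras and Tanr\'e \cite{FT} obtained the non-Markovian equation for both spins and neurons, with weights of nonzero mean. They also expressed its memory term through the driving Brownian motion and gave a constructive proof of uniqueness.

More recently, Arnese and Hu \cite{AH} established rates of quenched propagation of chaos for the centred spin model, with weights satisfying a transport inequality. Their proof combines filtering, Malliavin calculus and concentration of measure. Touboul \cite{Tou} proved averaged convergence for nonlinear Lipschitz interactions and sub-Gaussian weights, by an entropy comparison with the Gaussian network.

Our purpose is to prove the theorems of \cite{FT} by elementary means. We include the convergence of the network, for which \cite{FT} relies on \cite{BAG,Gui,DLZ}. No result of the papers above is used. We need only textbook tools, chiefly the theorems of Girsanov and L\'evy and the inequalities of Pinsker and Hoeffding.

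Section~\ref{sec:models} defines the models and the candidate limit $Q$. Section~\ref{sec:results} compares our arguments with the earlier ones and says where their ingredients come from. The mean-field equations are proved in Section~\ref{sec:dynamics}, the uniqueness of $Q$ in Section~\ref{sec:uniqueness}, and the convergence of the network in Section~\ref{sec:universality}.

\section{The models}\label{sec:models}

We fix $T>0$, $\lambda\neq0$, $J\in\R$ and $\sigma\geq0$. The integral of a function $\varphi$ against a measure $\nu$ is written $\langle\varphi,\nu\rangle$. Stochastic integrals which depend on a parameter are taken jointly measurable.

\subsection{Single neuron}

Let $I\subset\R$ be an open interval and $\mu_0$ a probability on $I$. An isolated neuron obeys
\begin{equation}\label{eq:isolated}
dX_t=g(X_t)\,dt+\lambda\,dB_t,\qquad \text{Law of }X_0=\mu_0,
\end{equation}
and its activity is $f(X_t)$. The following hypothesis is in force everywhere.
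\begin{enumerate}
\item[(H)] The function $g:I\to\R$ is locally Lipschitz, the solution of \eqref{eq:isolated} almost surely stays in $I$ on $[0,T]$, and $f:I\to\R$ is bounded and continuous.
\end{enumerate}
This covers both models of \cite{FT}. In the \emph{H-model}, $I=\R$, $g(x)=-\alpha x$ and $f$ is a sigmoid. In the \emph{S-model}, $I=(-A,A)$, $g=-U'$ for a confining $C^2$ potential $U$, and $f(x)=x$.

Let $\cC=C([0,T],I)$, with the uniform topology, the canonical process $X$ and its filtration $(\cF_t)$. Let $P$ be the law of the solution of \eqref{eq:isolated}. We regard
\[
B_t=\frac1\lambda\Big(X_t-X_0-\int_0^tg(X_s)\,ds\Big)
\]
as a function on $\cC$. Under $P$ it is a Brownian motion independent of $X_0$. Since $g$ is locally Lipschitz, the continuous map $X\mapsto(X_0,B)$ is injective on paths over $[0,t]$, and so has a Borel inverse. Thus
\begin{equation}\label{eq:filtration}
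\cF_t=\sigma(X_0,\ B_s,\ s\leq t).
\end{equation}

A neuron receiving a deterministic input $h\in L^2([0,T])$ has the law $P_h$ given by
\begin{equation}\label{eq:Ph}
\frac{dP_h}{dP}=\exp\Big\{\frac1\lambda\int_0^Th_t\,dB_t-\frac1{2\lambda^2}\int_0^Th_t^2\,dt\Big\}.
\end{equation}
Under $P_h$, $X_0$ has law $\mu_0$ and $B_t-\lambda^{-1}\int_0^th_s\,ds$ is a Brownian motion independent of $X_0$.

\subsection{Network of neurons}

Given a matrix $\bJ=(J_{ij})_{i,j\leq N}$, in which $J_{ij}$ is the weight from $j$ to $i$, the network is
\begin{equation}\label{eq:network}
dX^i_t=\big(g(X^i_t)+G^i_t\big)\,dt+\lambda\,dV^i_t,\qquad G^i_t=\sum_{j=1}^NJ_{ij}f(X^j_t),
\end{equation}
with independent Brownian motions $V^i$ and initial law $\mu_0^{\otimes N}$. For fixed $\bJ$ the inputs $G^i$ are bounded. By Girsanov's theorem, \eqref{eq:network} has a unique weak solution. With $B^i=B(X^i)$, its law $P^N(\bJ)$ is given by
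\begin{equation}\label{eq:girsanov}
\frac{dP^N(\bJ)}{dP^{\otimes N}}=\prod_{i=1}^N\exp\Big\{\frac1\lambda\int_0^TG^i_t\,dB^i_t-\frac1{2\lambda^2}\int_0^T(G^i_t)^2\,dt\Big\}.
\end{equation}

For each $N$ the weights are independent random variables, whose laws may depend on $i$, $j$ and $N$. Writing $\cE$ for the expectation over the weights, we assume that for some $q>4$
\begin{equation}\label{eq:weights}
\cE[J_{ij}]=\frac JN,\qquad \mathrm{Var}(J_{ij})=\frac{\sigma^2}N,\qquad \sup_{i,j,N}\cE\big[|\sqrt NJ_{ij}|^q\big]<\infty .
\end{equation}
The last condition is weaker than the exponential moment required in \cite{DLZ,FT}. The averaged law of the network is $Q^N=\cE[P^N(\bJ)]$.

\subsection{Statement of the problem}

We want to describe the limit of the empirical measure $\emp=\frac1N\sum_i\delta_{X^i}$. For a positive measure $\nu$ on $\cC$ of mass at most one, put
\[
m_\nu(t)=J\,\langle f(X_t),\nu\rangle,\qquad K_\nu(t,s)=\sigma^2\langle f(X_t)f(X_s),\nu\rangle .
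\]
Both functions are continuous. Let $G$ be, under a probability $\gamma_\nu$, a measurable Gaussian process with mean $m_\nu$ and covariance $K_\nu$. The law of a neuron with input $G$ is
\[
\Gamma\nu=\int P_G\,d\gamma_\nu .
\]
The limit law $Q$ is characterised in \cite{FT} by
\begin{equation}\label{eq:RN}
\frac{dQ}{dP}=\int\exp\Big\{\frac1\lambda\int_0^TG_t\,dB_t-\frac1{2\lambda^2}\int_0^TG_t^2\,dt\Big\}\,d\gamma_Q ,
\end{equation}
which by \eqref{eq:Ph} says exactly that $Q=\Gamma Q$. We must turn \eqref{eq:RN} into a stochastic equation, show that it has exactly one solution, and show that $\emp$ converges to that solution.

\begin{remark}\label{rem:lambda}
Dividing the potentials by $\lambda$ replaces $\lambda$, $g$, $f$ by $1$, $g(\lambda\,\cdot)/\lambda$, $f(\lambda\,\cdot)/\lambda$, and preserves (H). We therefore state the theorems for general $\lambda$ and take $\lambda=1$ in all lemmas and proofs.
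\end{remark}

\section{Results}\label{sec:results}

\subsection{The results of Faugeras and Tanr\'e}

Theorem~7 of \cite{FT} derives the system \eqref{eq:dyn} below from \eqref{eq:RN}. Its proof evaluates the Gaussian integral in \eqref{eq:RN} by means of tilted Gaussian measures. Three applications of It\^o's formula, together with Isserlis' formula, then bring the result into the form of a Girsanov exponential. Proposition~14 of \cite{FT} solves the resulting Volterra equation. Theorem~26 proves uniqueness by comparing two solutions driven by the same noise. This requires stability estimates for two resolvents, and uses that $f$ is Lipschitz and $g$ decreasing.

The fact that \eqref{eq:RN} describes the limit of the network is obtained in \cite{FT} by appeal to a generalisation of \cite{BAG,Gui}, and to \cite{DLZ}. These three papers treat the S-model with $J=0$.

\subsection{Statement of the results}

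Under (H) we prove the following.

Theorem~\ref{thm:dyn} gives the mean-field equations. We never evaluate the density \eqref{eq:RN}. The definition of the memory kernel is the normal equation of a linear regression, and this identifies the driving Brownian motion at once. The argument is the classical innovations method of Kailath \cite{Kai}; see also Hitsuda \cite{Hit} and \cite{CCK}. For the centred S-model, both the Gaussian-input form and the memory form of the limit appear in \cite{AH}, where filtering is applied to the finite network.

Theorem~\ref{thm:unique} gives the existence and uniqueness of $Q$ and the convergence of the iterates of $\Gamma$. Fixed-point arguments for this problem go back to \cite{BAG}, and Pinsker's inequality is used for McKean--Vlasov equations by Lacker \cite{Lac}. Here we apply it to Gaussian vectors, so that no stochastic equation has to be estimated.

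Theorem~\ref{thm:conv} gives the almost sure convergence of $\emp$ to $Q$ under the additional assumption \eqref{eq:weights}. We cut the outgoing connections of a small group of neurons, which makes these neurons conditionally independent. The key point, Lemma~\ref{lem:silence}, is that outside an unlikely event this changes the averaged law by a density bounded in $L^2$, even though the group grows like a power of $N$. This is a version of the cavity method \cite{MPV}, combined with the two-replica computation of the second moment of a mixture \cite{IS} and with Lindeberg's replacement method. Lindeberg's method is used in \cite{DLZ}, as is a change of measure which cuts the incoming connections of a few spins. A rigorous cavity method for discrete-time algorithms, also based on replacement, is developed in \cite{DGPZ}.

We do not recover the large deviation principle of \cite{BAG}, the quenched propagation of chaos of \cite{Gui,AH}, or the rates of \cite{AH}.

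\section{The mean-field dynamics}\label{sec:dynamics}

For a continuous covariance function $K$, let $\bar K^t$ be the integral operator on $L^2([0,t])$ with kernel $K$. Let $\tilde K^{t,\lambda}$ be the continuous kernel of $\bar K^t(\Id+\lambda^{-2}\bar K^t)^{-1}$; see Section~\ref{sec:operators}. The mean-field system is
\begin{equation}\label{eq:dyn}
\left\{
\begin{aligned}
&X_t=X_0+\int_0^tg(X_s)\,ds+J\int_0^t\E_Q[f(X_s)]\,ds+C_t,\\
&C_t=\lambda W_t+\frac1{\lambda^2}\int_0^t\int_0^s\tilde K_Q^{s,\lambda}(s,u)\,dC_u\,ds,\\
&K_Q(t,s)=\sigma^2\,\E_Q[f(X_t)f(X_s)],\\
&\text{Law of }X=Q,\qquad\text{Law of }X_0=\mu_0 .
\end{aligned}
\right.
\end{equation}
A \emph{solution} is a triple $(X,C,W)$ satisfying \eqref{eq:dyn} on some probability space, where $X$ has paths in $\cC$, $W$ is a Brownian motion independent of $X_0$, and $C-\lambda W$ is the integral of a process with paths in $L^2([0,T])$. The last requirement gives a meaning to $dC$.

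\begin{theorem}\label{thm:dyn}
Assume {\rm(H)}. A probability $Q$ on $\cC$ satisfies \eqref{eq:RN} if and only if it is the law of $X$ for a solution of \eqref{eq:dyn}. In that case the canonical process solves \eqref{eq:dyn} under $Q$, with
\[
C_t=\lambda B_t-\int_0^tm_Q(s)\,ds
\]
and with an $(\cF_t)$-Brownian motion $W$. Every solution satisfies
\begin{equation}\label{eq:explicit}
C_t=\lambda W_t+\lambda\int_0^t\int_0^sH_Q(s,u)\,dW_u\,ds,
\end{equation}
where $H_Q$ is the resolvent kernel of $\lambda^{-2}\tilde K^{t,\lambda}_Q(t,s)\mathbf 1_{s\leq t}$, defined in Proposition~\ref{prop:volterra}.
\end{theorem}

Before the proof we record the equation satisfied by the memory kernel, and solve the second line of \eqref{eq:dyn}.

\subsection{Covariance functions and linear operators}\label{sec:operators}

The operator $\bar K^t$ is self-adjoint and nonnegative, so $\Id+\bar K^t$ is invertible. The kernel of $\bar K^t(\Id+\bar K^t)^{-1}$ is $\tilde K^t(s,\cdot)=(\Id+\bar K^t)^{-1}K(s,\cdot)$. Extend all functions by zero to $[0,T]$. Then $t\mapsto\bar K^t$ is norm continuous, so $\tilde K^t(s,\cdot)\in L^2([0,T])$ depends continuously on $(t,s)$. The identity
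\[
\tilde K^t(s,u)=K(s,u)-\int_0^tK(u,v)\tilde K^t(s,v)\,dv,\qquad s,u\leq t,
\]
shows that $\tilde K^t(s,u)$ is jointly continuous. In particular $\kappa(t,s)=\tilde K^t(t,s)\mathbf 1_{s\leq t}$ is bounded and measurable, and
\begin{equation}\label{eq:WH}
(\Id+\bar K^t)\,\kappa(t,\cdot)=K(t,\cdot)\quad\text{on }[0,t].
\end{equation}

\subsection{A Volterra equation}

\begin{proposition}\label{prop:volterra}
Let $\kappa$ be a measurable kernel on $[0,T]^2$ with $\kappa(t,s)=0$ for $s>t$ and $\rho=\sup_t\int_0^t\kappa(t,s)^2\,ds<\infty$, and let $\bar\kappa$ be its operator. Then
\[
\bar H=\sum_{k\geq1}\bar\kappa^k=(\Id-\bar\kappa)^{-1}-\Id
\]
has a square integrable kernel $H$, the resolvent kernel of $\kappa$.

Let $b\in L^2([0,T])$, and let $W$ be a process for which $\widetilde W_t=\int_0^t\kappa(t,s)\,dW_s$ is defined and has paths in $L^2([0,T])$. Among the processes $Z_t=W_t+\int_0^tD_s\,ds$ with $D$ in $L^2([0,T])$, the equation
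\[
Z_t=W_t+\int_0^tb(s)\,ds+\int_0^t\int_0^s\kappa(s,u)\,dZ_u\,ds
\]
has exactly one solution, given by $D=(\Id+\bar H)(\widetilde W+b)$. If $W$ is a Brownian motion and $b=0$, then $D_t=\int_0^tH(t,s)\,dW_s$ for almost every $t$.
\end{proposition}

\begin{proof}
By Cauchy--Schwarz, $(\bar\kappa\psi)(t)^2\leq\rho\int_0^t\psi(s)^2\,ds$. Iterating gives $\|\bar\kappa^k\|^2\leq(\rho T)^k/k!$ in operator norm. As $\bar\kappa$ is Hilbert--Schmidt, the series for $\bar H$ converges in Hilbert--Schmidt norm. The equation for $Z$ is equivalent to $(\Id-\bar\kappa)D=\widetilde W+b$, which gives the solution. The last assertion follows from $\bar H=\bar\kappa+\bar H\bar\kappa$ and the stochastic Fubini theorem.
\end{proof}

\begin{remark}
If $\kappa$ is bounded, as in Theorem~\ref{thm:dyn}, summing the iterated kernels gives $|H|\leq\|\kappa\|_\infty e^{T\|\kappa\|_\infty}$. This replaces the bound $|H|\leq\rho\sum_{k\geq0}(\rho T)^k/\sqrt{k!}$ of \cite[Proposition~14]{FT}, which fails for $\kappa=\varepsilon\mathbf 1_{s\leq t}$ with small $\varepsilon>0$: there $H\geq\kappa$, while $\rho=\varepsilon^2T$. We use neither bound.
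\end{remark}

\subsection{Proof of Theorem~\ref{thm:dyn}}

Fix any probability $\nu$ on $\cC$. Write $m=m_\nu$ and $K=K_\nu$, and let $\kappa$ be as in \eqref{eq:WH}. Consider the system with frozen coefficients
\begin{equation}\label{eq:frozen}
\begin{aligned}
X_t&=X_0+\int_0^t\big(g(X_s)+m(s)\big)\,ds+C_t,\qquad\text{Law of }X_0=\mu_0,\\
C_t&=W_t+\int_0^t\int_0^s\kappa(s,u)\,dC_u\,ds .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{The canonical process solves \eqref{eq:frozen} under $\Gamma\nu$.}
Draw $G$ according to $\gamma_\nu$ and then $X$ according to $P_G$, so that $X$ has law $\Gamma\nu$. The variable $X_0$, the centred Gaussian process $R=G-m$ and the Brownian motion $V_t=B_t-\int_0^tG_s\,ds$ are independent. Put
\begin{gather*}
C_t=B_t-\int_0^tm(s)\,ds=V_t+\int_0^tR_s\,ds,\\
\hat R_t=\int_0^t\kappa(t,u)\,dC_u,\qquad W_t=C_t-\int_0^t\hat R_s\,ds .
\end{gather*}
Then \eqref{eq:frozen} holds and $W$ is adapted to $(\cF_t)$, up to null sets. It remains to see that $W$ is a Brownian motion. For $\psi\in L^2([0,t])$, the independence of $V$ and $R$, and then \eqref{eq:WH}, give
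\begin{align*}
\cov\Big(\hat R_t,\int_0^t\psi\,dC\Big)&=\int_0^t\big[(\Id+\bar K^t)\kappa(t,\cdot)\big](u)\,\psi(u)\,du\\
&=\int_0^tK(t,u)\psi(u)\,du=\cov\Big(R_t,\int_0^t\psi\,dC\Big).
\end{align*}
So $R_t-\hat R_t$ is uncorrelated with $(C_u)_{u\leq t}$. Hence, for $s<t$, the increment
\[
W_t-W_s=V_t-V_s+\int_s^t(R_u-\hat R_u)\,du
\]
is uncorrelated with $(C_u)_{u\leq s}$. All these variables are centred, jointly Gaussian and independent of $X_0$. By \eqref{eq:filtration}, the increment is therefore independent of $\cF_s$. Thus $W$ is a continuous martingale with the same quadratic variation as $V$, and L\'evy's theorem shows that it is an $(\cF_t)$-Brownian motion.

\medskip\noindent\textbf{Every solution of \eqref{eq:frozen} has law $\Gamma\nu$.}
By Proposition~\ref{prop:volterra}, any solution satisfies $C_t=W_t+\int_0^t\int_0^sH(s,u)\,dW_u\,ds$. So the law of $(X_0,B(X))=(X_0,\int_0^\cdot m+C)$ is the same for all solutions. By \eqref{eq:filtration} so is the law of $X$, which is then $\Gamma\nu$ by the first step.

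\medskip
A solution of \eqref{eq:dyn} is a solution of \eqref{eq:frozen} with $\nu=Q$ in which $X$ has law $Q$. By the two steps it exists if and only if $\Gamma Q=Q$, and the other assertions have been obtained along the way. \qed

\begin{remark}
The proof shows that the effective interaction term of \cite{FT} is $m_Q(t)+\hat R_t=\E[G_t\mid\cF_t]$. This is why its variance differs from that of the input $G_t$, although both produce the same law for $X$. For instance, if $f=1$ then $G$ is a single $\mathcal N(J,\sigma^2)$ variable, and
\[
\E[G\mid\cF_t]=J+\frac{\sigma^2C_t}{\lambda^2+\sigma^2t}
\]
has the variance $\sigma^4t/(\lambda^2+\sigma^2t)$ found in \cite[Section~5]{FT}.
\end{remark}

\section{Uniqueness of $Q$}\label{sec:uniqueness}

Let $\mathcal B_t$ be the set of $\cF_t$-measurable functions $\varphi:\cC\to[-1,1]$. Define
\begin{gather*}
\|\nu-\nu'\|_t=\sup_{\varphi\in\mathcal B_t}|\langle\varphi,\nu-\nu'\rangle|,\qquad L=\frac{J^2\|f\|_\infty^2}{\lambda^2}+\frac{T\sigma^4\|f\|_\infty^4}{\lambda^4},\\
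d_t(\nu,\nu')^2=\int_0^t\Big((m_\nu-m_{\nu'})(s)^2+\int_0^s(K_\nu-K_{\nu'})(s,u)^2\,du\Big)ds .
\end{gather*}

\begin{lemma}\label{lem:contraction}
For positive measures $\nu,\nu'$ of mass at most one and $t\leq T$,
\[
\|\Gamma\nu-\Gamma\nu'\|_t^2\leq d_t(\nu,\nu')^2\leq L\int_0^t\|\nu-\nu'\|_s^2\,ds .
\]
\end{lemma}

\begin{proof}
The second inequality holds because $f(X_s)$ and $f(X_s)f(X_u)$, $u\leq s$, are $\cF_s$-measurable and bounded by $\|f\|_\infty$ and $\|f\|_\infty^2$.

For the first, let $(e_k)$ be an orthonormal basis of $L^2([0,t])$ and $\xi_k=\int_0^te_k\,dB$. Under $\Gamma\nu$ we have $dB=dV+G\,ds$ as above. So $(\xi_1,\dots,\xi_\ell)$ is independent of $X_0$ and has the law $\pi=\mathcal N(a,\Sigma)$, where $a$ and $\Sigma-\Id$ are formed by the first coefficients of $m_\nu$ and $\bar K^t_\nu$ in this basis. Define $\pi'=\mathcal N(a',\Sigma')$ likewise from $\nu'$.

Pinsker's inequality bounds the squared $L^1$ distance $\|\pi-\pi'\|^2$ by twice either of the relative entropies $\mathrm{Ent}(\pi|\pi')$ and $\mathrm{Ent}(\pi'|\pi)$, hence by their sum. For Gaussian laws this sum equals
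\[
\tfrac12\,(a-a')^{\!\top}(\Sigma^{-1}+\Sigma'^{-1})(a-a')+\tfrac12\tr\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big].
\]
Since $\Sigma,\Sigma'\geq\Id$, we obtain from Bessel's inequality
\[
\|\pi-\pi'\|^2\leq|a-a'|^2+\tfrac12\|\Sigma-\Sigma'\|_{\rm HS}^2\leq d_t(\nu,\nu')^2 .
\]
As $X_0$ has law $\mu_0$ under both measures, this proves the bound on $\sigma(X_0,\xi_1,\dots,\xi_\ell)$. By \eqref{eq:filtration}, these $\sigma$-algebras increase to $\cF_t$ up to $P$-null sets. The $L^1(P)$ martingale convergence of the densities of $\Gamma\nu$ and $\Gamma\nu'$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:unique}
Assume {\rm(H)}. Exactly one probability $Q$ satisfies \eqref{eq:RN}. Hence \eqref{eq:dyn} has a solution, and $X$ has law $Q$ for every solution. For every probability $\nu$ on $\cC$ and every $k\geq0$,
\[
\|\Gamma^k\nu-Q\|_T^2\leq4\,\frac{(LT)^k}{k!}.
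\]
\end{theorem}

\begin{proof}
Iterating Lemma~\ref{lem:contraction} gives $\|\Gamma^k\nu-\Gamma^k\nu'\|_T^2\leq4(LT)^k/k!$. With $\nu'=\Gamma\nu$, this shows that $(\Gamma^k\nu)$ is a Cauchy sequence in total variation. Its limit $Q$ is a fixed point, because $\Gamma$ is continuous. Taking $\nu'=Q$ gives the estimate and the uniqueness. The statement on \eqref{eq:dyn} follows from Theorem~\ref{thm:dyn}.
\end{proof}

\begin{remark}
The algorithm of \cite{FT} iterates a map $\Lambda$ which solves the frozen system and returns the pair $(\langle f(X_\cdot),\nu\rangle,K_\nu)$ attached to the law $\nu$ of the solution. By the proof of Theorem~\ref{thm:dyn}, $\Lambda$ sends the pair of $\nu$ to the pair of $\Gamma\nu$. So the pair of $Q$ is its only fixed point, and its iterates converge uniformly to it. This recovers \cite[Theorem~26]{FT}.
\end{remark}

\section{Universality of the limit}\label{sec:universality}

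\begin{theorem}\label{thm:conv}
Assume {\rm(H)}, and let the weights be independent and satisfy \eqref{eq:weights} with $q>4$. Let $Q$ be the solution of \eqref{eq:RN}. There are $p\geq2$, $r>1$ and $c<\infty$ such that, for all $N$ and all $\varphi\in\mathcal B_T$,
\begin{equation}\label{eq:rate}
\E_{Q^N}\big[|\langle\varphi,\emp-Q\rangle|^p\big]\leq cN^{-r}.
\end{equation}
Consequently $\emp\to Q$ weakly, almost surely, however the networks of different sizes are realised on one probability space. For almost every realisation of the weights, the law of $\emp$ under $P^N(\bJ)$ converges to $\delta_Q$.
\end{theorem}

We first show that $\emp$ is close to $\Gamma\emp$, and then apply Lemma~\ref{lem:contraction}. Fix a set $S$ of $n$ neurons, with $1\leq n\leq N^{1/4}$. Let $\bJ^\circ$ be the matrix $\bJ$ with the columns $j\in S$ replaced by zero, and let $Q^N_S=\cE[P^N(\bJ^\circ)]$. In this \emph{silenced} network the neurons of $S$ influence no neuron. The letter $c$ denotes constants which do not depend on $N$, $n$, $S$ or the test function.

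\subsection{The cost of silencing}

\begin{lemma}\label{lem:silence}
For every measurable $F:\cC^N\to[0,1]$,
\[
\E_{Q^N}[F]\leq c\,\E_{Q^N_S}[F^2]^{1/2}+c\,n^{q+1}N^{1-q/2}.
\]
\end{lemma}

\begin{proof}
The matrix $\bM=\bJ-\bJ^\circ$ is independent of $\bJ^\circ$. Let $\chi(\bM)$ be the indicator of the event that $|M_{ij}|\leq1/n$ for all $i,j$. By Markov's inequality, $\cE[1-\chi(\bM)]\leq c\,Nn\cdot n^qN^{-q/2}$, which is the second term of the bound.

Now fix $\bJ^\circ$. Let $V$ be the $N$-dimensional Brownian motion which drives the network under $P^N(\bJ^\circ)$, and write $\mathbf f_t=(f(X^j_t))_{j\leq N}$. By \eqref{eq:girsanov}, the density of $P^N(\bJ^\circ+\bM)$ with respect to $P^N(\bJ^\circ)$ is
\[
\mathcal L(\bM)=\exp\Big\{\int_0^T\bM\mathbf f_t\cdot dV_t-\frac12\int_0^T|\bM\mathbf f_t|^2\,dt\Big\}.
\]
Let $D$ be the average of $\chi(\bM)\mathcal L(\bM)$ over $\bM$ alone. Then
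\[
\E_{Q^N}[F]\leq\cE\big[\E_{P^N(\bJ^\circ)}[FD]\big]+\cE[1-\chi(\bM)].
\]
By Cauchy--Schwarz it suffices to prove that $\E_{P^N(\bJ^\circ)}[D^2]\leq c$, uniformly in $\bJ^\circ$.

Let $\bM'$ be an independent copy of $\bM$, and $\theta=T\|f\|_\infty^2$. We have
\begin{align*}
\mathcal L(\bM)\mathcal L(\bM')&=\mathcal L(\bM+\bM')\exp\Big\{\int_0^T\bM\mathbf f_t\cdot\bM'\mathbf f_t\,dt\Big\}\\
&\leq\mathcal L(\bM+\bM')\exp\Big\{\theta\sum_{j,k\in S}\Big|\sum_{i=1}^NM_{ij}M'_{ik}\Big|\Big\}.
\end{align*}
The last exponential does not depend on the trajectories, and $\mathcal L(\bM+\bM')$ has mean one under $P^N(\bJ^\circ)$. Write $x^*=x\mathbf 1_{|x|\leq1/n}$ and $Z_i^{jk}=n^2(M_{ij})^*(M'_{ik})^*$. For fixed $j,k$ these variables are independent. By the convexity of the exponential and $e^{|x|}\leq e^x+e^{-x}$,
\[
\E_{P^N(\bJ^\circ)}[D^2]\leq\cE\exp\Big\{\frac\theta{n^2}\sum_{j,k\in S}\Big|\sum_{i=1}^NZ_i^{jk}\Big|\Big\}\leq\frac1{n^2}\sum_{j,k\in S}\sum_\pm\prod_{i=1}^N\cE\big[e^{\pm\theta Z_i^{jk}}\big].
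\]
For $j\in S$ we have $\cE[M_{ij}^2]\leq c/N$ and $|\cE[(M_{ij})^*]|\leq|J|/N+n\,\cE[M_{ij}^2]\leq cn/N$. So each $Z=Z_i^{jk}$ satisfies
\[
|Z|\leq1,\qquad|\cE[Z]|+\cE[Z^2]\leq c\,n^4/N^2\leq c/N .
\]
Since $e^{\pm\theta Z}\leq1\pm\theta Z+\theta^2e^\theta Z^2$, each of the $N$ factors is at most $1+c/N$. Their product is therefore bounded.
\end{proof}

\subsection{The silenced network}

For $\varphi\in\mathcal B_T$ put
\[
\Delta_S=\frac1n\sum_{i\in S}\varphi(X^i)-\langle\varphi,\Gamma\emp\rangle .
\]

\begin{lemma}\label{lem:cavity}
For every $p\geq1$ there is a constant $c$ such that $\E_{Q^N_S}[|\Delta_S|^{2p}]\leq c\,n^{-p}$.
\end{lemma}

\begin{proof}
Let $\mathbf Y=(X^j)_{j\notin S}$ and $h^i_t=\sum_{j\notin S}J_{ij}f(X^j_t)$. Consider the product \eqref{eq:girsanov} for $\bJ^\circ$. Its $i$th factor involves only the $i$th row of weights. If $i\notin S$, it depends on the trajectories only through $\mathbf Y$. If $i\in S$, it equals $(dP_{h^i}/dP)(X^i)$. Average over the independent rows. We find that under $Q^N_S$, given $\mathbf Y$, the $X^i$ with $i\in S$ are independent with laws $\cE[P_{h^i}]$, where the average is taken with $\mathbf Y$ fixed. We claim that
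\begin{equation}\label{eq:bias}
\big|\cE[\langle\varphi,P_{h^i}\rangle]-\langle\varphi,\Gamma\emp\rangle\big|\leq cN^{-1/2}
\end{equation}
for all trajectories. The lemma follows from this claim. Indeed, by Hoeffding's inequality, an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/2}$.

To prove \eqref{eq:bias}, let $h,v\in L^2([0,T])$ with $v\neq0$. By \eqref{eq:Ph},
\[
\frac{dP_{h+sv}}{dP_h}=\exp\Big\{s\|v\|\xi-\frac{s^2\|v\|^2}2\Big\},\qquad\xi=\frac1{\|v\|}\int_0^Tv_t\,(dB_t-h_t\,dt),
\]
and $\xi$ is standard normal under $P_h$. The third derivative of $s\mapsto\langle\varphi,P_{h+sv}\rangle$ at $0$ is thus $\|v\|^3\,\E_{P_h}[\varphi\,(\xi^3-3\xi)]$, which is at most $\sqrt6\,\|v\|^3$ in absolute value. As $h$ is arbitrary, this bound holds at every $s$.

Replace the weights $J_{ij}$, $j\notin S$, one at a time by independent $\mathcal N(J/N,\sigma^2/N)$ variables. At step $j$ apply Taylor's formula with $v=f(X^j_\cdot)$. The terms of order at most two have the same expectation before and after the replacement. The remainders contribute at most $cN^{-3/2}$, by \eqref{eq:weights}. So $\cE[\langle\varphi,P_{h^i}\rangle]$ changes by at most $cN^{-1/2}$ in total.

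After these replacements $h^i$ is Gaussian with mean $m_\nu$ and covariance $K_\nu$, where $\nu=\frac1N\sum_{j\notin S}\delta_{X^j}$. The average has therefore become $\langle\varphi,\Gamma\nu\rangle$. Finally $\|\nu-\emp\|_T\leq n/N$, so Lemma~\ref{lem:contraction} gives $\|\Gamma\nu-\Gamma\emp\|_T\leq cn/N\leq cN^{-1/2}$. This proves \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Since $q>4$, we can choose $\beta\in(0,1/4]$ so small that $r=q/2-1-\beta(q+1)>1$. Let $n=\lfloor N^\beta\rfloor$ and $p=2r/\beta$, and write $\|\cdot\|_{L^p}$ for the norm of $L^p(Q^N)$. Lemma~\ref{lem:silence} with $F=|\Delta_S/2|^p$, followed by Lemma~\ref{lem:cavity}, gives
\[
\|\Delta_S\|_{L^p}^p\leq c\,n^{-p/2}+c\,n^{q+1}N^{1-q/2}\leq cN^{-r}.
\]
The average of $\Delta_S$ over all sets $S$ of size $n$ is $\langle\varphi,\emp-\Gamma\emp\rangle$. Hence
\begin{equation}\label{eq:almostfixed}
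\|\langle\varphi,\emp-\Gamma\emp\rangle\|_{L^p}\leq cN^{-r/p},\qquad\varphi\in\mathcal B_T .
\end{equation}

Let $\eta(t)=\sup_{\varphi\in\mathcal B_t}\|\langle\varphi,\emp-Q\rangle\|_{L^p}^2$, a bounded nondecreasing function of $t$. Since $Q=\Gamma Q$, Lemma~\ref{lem:contraction} gives, for $\varphi\in\mathcal B_t$,
\[
|\langle\varphi,\emp-Q\rangle|\leq|\langle\varphi,\emp-\Gamma\emp\rangle|+d_t(\emp,Q).
\]
By Minkowski's inequality in $L^{p/2}$,
\begin{align*}
\|d_t(\emp,Q)\|_{L^p}^2&\leq\int_0^t\Big(\|(m_{\emp}-m_Q)(s)\|_{L^p}^2+\int_0^s\|(K_{\emp}-K_Q)(s,u)\|_{L^p}^2\,du\Big)ds\\
&\leq L\int_0^t\eta(s)\,ds .
\end{align*}
With \eqref{eq:almostfixed} this yields $\eta(t)\leq cN^{-2r/p}+2L\int_0^t\eta(s)\,ds$. Gronwall's lemma gives \eqref{eq:rate}.

The right-hand side of \eqref{eq:rate} is summable in $N$. So, for each $\varphi\in\mathcal B_T$, both $\langle\varphi,\emp-Q\rangle$ and $\E_{P^N(\bJ)}[|\langle\varphi,\emp-Q\rangle|^p]$ tend to zero almost surely. Applying this to a countable convergence-determining family of bounded continuous functions on $\cC$ proves the last two assertions. \qed

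\end{document}
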